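# Tiled t-Muon: Classifying Rotation-Equivariant Linear Tensorizations of Muon up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor versions of Muon map the gradient linearly to a matrix, orthogonalize it, and map the result back. Unfoldings and t-SVD transforms are two such maps, which we call lifts. We classify all lifts, of any matrix size, that are equivariant under rotations of every tensor mode. Up to a constant and one logarithmic factor per mode, each has the geometry of a mixture of *tiled* updates, which rotate the tensor at random, cut it into tiles, and orthogonalize an unfolding of each tile. This holds for tensors of every order. With exact polar maps and suitable weights, one tiled update per iteration therefore reproduces the stationarity guarantee of any equivariant lift, with the same loss. Without assuming equivariance, we show that no fixed lift of $m\times n\times K$ tensors guarantees more than an $O(\min(m,n,K)^{-1/2})$ fraction of steepest descent in the tensor spectral norm. Plain unfolding attains this order.

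## 1 Introduction

Muon trains a weight matrix by stepping along the polar factor of its momentum (Jordan et al., 2024). A tensor has no canonical polar factor, so tensor extensions first convert the momentum to matrices. TEON and Tensorion use unfoldings (R. Zhang et al., 2026; Bogachev et al., 2026). The t-Muon optimizer of Li et al. (2026) and the concurrent TUON (Tang et al., 2026) transform one mode and treat each slice separately.

Li et al. leave the choice of tensorization and transform open. The space of choices is much larger than what has been tried. One may use overcomplete or random transforms, matrix-valued transforms, or combinations of several layouts. Every injective linear map into matrices defines an optimizer, and the matrices may be arbitrarily large. Existing analyses compare a few members of this space, so they cannot say whether a substantially different geometry remains to be found.

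We answer this question for optimizers that have no preferred basis in any mode. Up to logarithmic factors, all of them are generated by one small family, which contains unfolding and t-Muon with a random transform.

**Contributions.**

- We prove that every rotation-equivariant lift of $n_1\times\cdots\times n_d$ tensors is equivalent to a nonnegative combination of tile norms, within a factor $C^d\prod_\ell\log(2n_\ell)$. Every such combination is itself an equivariant lift (Theorem 1).
- We prove a nuclear-norm inequality that splits a random rotation into two independent sketches (Proposition 1). It holds for matrix coefficients of any size and is the main step in the classification.
- We show that tiled t-Muon inherits the stochastic convergence guarantee of any equivariant lift, within the same factor. With exact gradients and line search, a single run does so for all of them at once (Theorem 2).
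- We bound the rotation average of an arbitrary lift by the largest unfolding nuclear norm, with no logarithmic loss (Theorem 3). This yields the optimal approximation order for third-order tensor spectral descent, and a sample lower bound for tensor completion with any fixed lift.

## 2 Background

### 2.1 Tensor Extensions of Muon

For a matrix with compact SVD $U\Sigma V^\top$, let $\operatorname{Orth}$ return $UV^\top$, with $\operatorname{Orth}(0)=0$. This is a steepest direction for the spectral norm (Bernstein and Newhouse, 2024). MuonBP applies it to blocks of a matrix (Khaled et al., 2026), and Group Muon to groups of attention heads (H. Zhang et al., 2026). TEON and TUON compare their norms with the slice-wise norm within a factor $\sqrt K$. Tensorion uses the largest unfolding nuclear norm as its dual norm. Avron and Mor (2025) characterize the transform-based products by ring axioms, whereas we assume no algebraic structure.

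The closest mathematical precedents concern vectors and matrices. Kwapień and Schütt (1985) describe symmetric subspaces of $L_1$ as averages of Orlicz spaces. Junge et al. (2017) study which unitarily invariant matrix norms embed in noncommutative $L_p$. Theorem 1 is a result of this kind for tensors, where no single list of singular values is available. Theorem 3 is a nuclear-norm counterpart of the barrier for rank methods of Efremenko et al. (2018), whose proof also decomposes a linear map into $2^d$ flattenings.

### 2.2 Tensors and Unfoldings

We work in $\mathbb R^{n_1\times\cdots\times n_d}$ with the Frobenius inner product and put $N=\prod_\ell n_\ell$. For $\tau\subseteq[d]$, the unfolding $\mathcal G_{(\tau)}$ has rows indexed by the modes in $\tau$ and columns by the other modes. A *rotation* is a tuple $\mathbf M=(M_1,\dots,M_d)$ of orthogonal matrices, acting by

$$\mathbf M\cdot\mathcal G=\mathcal G\times_1M_1\cdots\times_dM_d .$$

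In a random rotation, the $M_\ell$ are independent and Haar distributed on $O(n_\ell)$.

The tensor spectral norm $\|\mathcal D\|_{\rm ten}$ is the maximum of $\langle\mathcal D,\mathcal R\rangle$ over rank-one tensors of unit Frobenius norm. Its dual is $\|\cdot\|_{{\rm ten},*}$. For $d=3$, it equals the maximum of the t-Muon norms $\|\mathcal D\|_{\star_M}$ over all orthogonal transforms $M$. The letters $c$ and $C$ denote positive absolute constants.

### 2.3 Lifts and Steepest Descent

**Definition 1 (Lift).** A *lift* is a linear map $\Phi$ from tensors to real matrices of any finite size. It may be random, with integrable coefficients. Its *value* and *update* are

$$h_\Phi(\mathcal G)=\mathbb E\|\Phi\mathcal G\|_{\rm nuc},\qquad \mathcal D_\Phi(\mathcal G)=\mathbb E\,\Phi^{*}\operatorname{Orth}(\Phi\mathcal G).$$

When a lift is used as an optimizer or a regularizer, we assume that $h_\Phi$ is a norm and write $\|\cdot\|_\Phi$ for its dual. Spectral–nuclear duality gives

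$$\langle\mathcal X,\mathcal D_\Phi(\mathcal G)\rangle\le h_\Phi(\mathcal X),\quad\text{with equality at }\mathcal X=\mathcal G. \tag{1}$$

Thus $-\mathcal D_\Phi(\mathcal G)$ is a steepest-descent direction for $\|\cdot\|_\Phi$.

For t-Muon, $\Phi\mathcal G$ is the block-diagonal matrix of transformed slices. Complex transforms are included, because $A+iB$ has the same nuclear norm as $\frac12\left(\begin{smallmatrix}A&-B\\B&A\end{smallmatrix}\right)$.

**Definition 2 (Equivariance).** The *rotation average* of a lift is $\bar h_\Phi(\mathcal G)=\mathbb E_{\mathbf M}h_\Phi(\mathbf M\cdot\mathcal G)$. The lift is *equivariant* if $h_\Phi=\bar h_\Phi$.

Unfoldings are equivariant, and so is any lift preceded by a random rotation. Less familiar examples are the Koszul flattenings of Landsberg and Ottaviani (2015), whose matrices can be exponentially large. With a fixed transform, t-Muon is not equivariant in its third mode.

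## 3 Tiled t-Muon

### 3.1 Tiled Updates

A *pattern* $\pi=(p,\tau)$ consists of tile sizes $1\le p_\ell\le n_\ell$ and a set $\tau$ of row modes.

**Definition 3 (Tile Norm).** Let $\operatorname{crop}_p$ extract the leading $p_1\times\cdots\times p_d$ subtensor. Define

$$T_\pi(\mathcal G)=\mathbb E_{\mathbf M}\big\|(\operatorname{crop}_p(\mathbf M\cdot\mathcal G))_{(\tau)}\big\|_{\rm nuc}.$$

The tiled update $\mathcal D_{\pi,\mathbf M}(\mathcal G)$ is computed in three steps.

1. Cut $\mathbf M\cdot\mathcal G$ into a grid of $J_\pi=\prod_\ell\lfloor n_\ell/p_\ell\rfloor$ tiles, and set leftover entries to zero.
2. Apply $\operatorname{Orth}$ to the $\tau$-unfolding of each tile.
3. Refold, undo the rotation, and divide by $J_\pi$.

All tiles have the same distribution under a random rotation, so

$$\mathbb E_{\mathbf M}\langle\mathcal G,\mathcal D_{\pi,\mathbf M}(\mathcal G)\rangle=T_\pi(\mathcal G). \tag{2}$$

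For $m\times n\times K$ tensors, several patterns are familiar up to scale.

| Tile | Row modes | Update |
|---|---|---|
| $(m,n,K)$ | none | normalized gradient |
| $(m,n,K)$ | $\{1\}$ | TEON |
| $(m,n,1)$ | $\{1\}$ | t-Muon with a random transform |
| $(m,n,g)$ | $\{1,3\}$ | Group Muon after a random transform |

We need only dyadic patterns. Let $L_\ell=\lfloor\log_2n_\ell\rfloor$ and

$$\mathcal S=\prod_{\ell=1}^d\{-L_\ell,\dots,L_\ell\},\qquad \Lambda=|\mathcal S|=\prod_{\ell=1}^d(2L_\ell+1).$$

We identify $s\in\mathcal S$ with the pattern $p_\ell=2^{|s_\ell|}$, $\tau=\{\ell:s_\ell\ge0\}$.

### 3.2 Classification of Equivariant Lifts

**Theorem 1 (Tile Norms Generate All Equivariant Lifts).** There is an absolute constant $C_0$ with the following property. For every lift $\Phi$ there are weights $\alpha_s\ge0$ such that, for all $\mathcal G$,

$$\max_{s\in\mathcal S}\alpha_sT_s(\mathcal G)\;\le\;\bar h_\Phi(\mathcal G)\;\le\;C_0^d\sum_{s\in\mathcal S}\alpha_sT_s(\mathcal G). \tag{3}$$

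In particular, the value of an equivariant lift is equivalent to $\sum_s\alpha_sT_s$ with distortion at most $C_0^d\Lambda$. Conversely, every nonnegative combination of tile norms is the value of an equivariant lift.

Neither the number of patterns nor the distortion depends on the matrix size of $\Phi$. The proof rests on the following inequality.

**Proposition 1 (Splitting a Random Rotation).** Let $(A_{ij})_{i,j\in[n]}$ be real matrices of a common size, let $M$ be Haar distributed on $O(n)$, and let $L=\lfloor\log_2n\rfloor$. For each integer $|s|\le L$, put $p=2^{|s|}$, draw independent standard Gaussian vectors $a_i,b_j\in\mathbb R^p$, and define

$$\Xi^s_{ij}=\begin{cases}b_ja_i^\top,&s\ge0,\\ a_ib_j^\top,&s<0,\end{cases}\qquad \kappa_s=p^{-3/2}\,\mathbb E\Big\|\sum_{i,j}A_{ij}\otimes\Xi^s_{ij}\Big\|_{\rm nuc}.$$

Then

$$\frac18\max_s\kappa_s\;\le\;\sqrt n\;\mathbb E\Big\|\sum_{i,j}M_{ij}A_{ij}\Big\|_{\rm nuc}\;\le\;192\sum_s\kappa_s .$$

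Both proofs are in Appendix B. In $\Phi(\mathbf M\cdot\mathcal G)$, each rotation connects an index of the lift to an index of the gradient. Proposition 1 cuts this connection. After all $d$ modes are cut, the matrix is a Kronecker product of a factor depending on $\Phi$ and an unfolded sketch of $\mathcal G$. The first factor contributes the weight $\alpha_s$, and the second contributes the tile norm.

### 3.3 Convergence Guarantee

Tile norms are expectations, but one sampled rotation per step is enough.

**Proposition 2 (Approximate Steepest Descent).** Let $\Phi$ be equivariant, with the weights of Theorem 1. Put $\omega_s=12^{-d}\alpha_s$ and $\Gamma=(12C_0)^d\Lambda$. Draw $s$ uniformly from $\mathcal S$ and an independent random rotation $\mathbf M$. Then $\mathcal D=\omega_s\mathcal D_{s,\mathbf M}(\mathcal G)$ satisfies

$$\|\mathcal D\|_\Phi\le1\ \text{ for every draw},\qquad \mathbb E\langle\mathcal G,\mathcal D\rangle\ge h_\Phi(\mathcal G)/\Gamma .$$

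**Algorithm 1 (Tiled t-Muon).** Fix $\eta>0$, $\mu\in[0,1)$ and weights $\omega_s$, and set $\mathcal B_{-1}=0$. At iteration $t$:

1. Obtain a stochastic gradient $\mathcal G_t$ at $\mathcal W_t$.
2. Set $\mathcal B_t=\mu\mathcal B_{t-1}+\mathcal G_t$ and $\mathcal Y_t=\mathcal G_t+\mu\mathcal B_t$.
3. Draw a fresh uniform $s\in\mathcal S$ and a fresh random rotation $\mathbf M$.
4. Set $\mathcal W_{t+1}=\mathcal W_t-\eta\,\omega_s\mathcal D_{s,\mathbf M}(\mathcal Y_t)$.

We use the assumptions of Li et al. (2026), in the norm $\|\cdot\|_\Phi$.

**Assumption 1 (Smoothness).** The gap $\Delta_0=f(\mathcal W_0)-\inf f$ is finite, and $h_\Phi(\nabla f(\mathcal W)-\nabla f(\mathcal W'))\le\beta\|\mathcal W-\mathcal W'\|_\Phi$ for all $\mathcal W,\mathcal W'$.

**Assumption 2 (Noise).** Given the past, $\mathcal G_t$ is unbiased and has Frobenius variance at most $\sigma^2$. Moreover, $h_\Phi\le\rho\|\cdot\|_{\rm F}$.

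**Theorem 2 (Convergence in Every Equivariant Geometry).**

(a) Let $\Phi$ be equivariant, let Assumptions 1 and 2 hold, and use the weights of Proposition 2. With $\chi_\mu=(1-\mu)\sqrt{2\mu+(1-\mu^2)^{-1}}$,

$$\mathbb E\min_{t<T}h_\Phi(\nabla f(\mathcal W_t))\le\Gamma\left[\frac{\Delta_0}{\eta T}+\frac{2\mu^2\sqrt{2\beta\Delta_0}}{(1-\mu)T}+\frac{2\beta\eta\mu^2}{1-\mu}+2\rho\sigma\chi_\mu+\frac{\beta\eta}2\right].$$

(b) Suppose instead that each step draws one rotation and minimizes $f$ along the $\Lambda$ directions $\mathcal D_{s,\mathbf M}(\nabla f(\mathcal W_t))$, with the minimum attained. Then, for every equivariant lift for which Assumption 1 holds with some constant $\beta_\Phi$,

$$\mathbb E\min_{t<T}h_\Phi(\nabla f(\mathcal W_t))\le\Gamma\sqrt{2\beta_\Phi\Delta_0/T}.$$

The bracket in (a) is the bound that Li et al. obtain for exact steepest descent. Within the factor $\Gamma$, choosing an equivariant lift thus amounts to choosing $\Lambda$ learning rates. The method in (b) uses no information about the lift. Appendix C contains the proofs.

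### 3.4 Limits of Arbitrary Lifts

The results of this section do not assume equivariance.

**Theorem 3 (Unfolding Bound).** For every lift $\Phi$, every tensor $\mathcal G$, and every unit rank-one tensor $\mathcal R$,

$$\bar h_\Phi(\mathcal G)\le4^d\,\bar h_\Phi(\mathcal R)\max_{\tau\subseteq[d]}\|\mathcal G_{(\tau)}\|_{\rm nuc}.$$

If all updates of $\Phi$ have tensor spectral norm at most one, then $\bar h_\Phi(\mathcal R)\le1$. On a randomly rotated gradient, the expected first-order decrease of such a lift is then at most $4^d$ times that of the best unfolding, which is the decrease obtained by Tensorion over all unfoldings.

**Corollary 1 (Tensor Spectral Descent).** Consider $m\times n\times K$ tensors and let $r=\min(m,n,K)$.

(a) For every lift there is $\mathcal G\ne0$ whose update $\mathcal D$ satisfies

$$\langle\mathcal G,\mathcal D\rangle\le\frac C{\sqrt r}\,\|\mathcal G\|_{{\rm ten},*}\|\mathcal D\|_{\rm ten}. \tag{4}$$

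(b) There is a single $\mathcal G\neq0$ for which (4) holds for the t-Muon update under every orthogonal or unitary transform. The bound therefore also covers transforms chosen from the gradient.

(c) Suppose, after relabeling the modes, that $K=r$. Then mode-1 unfolding and t-Muon with any orthogonal transform both satisfy $\langle\mathcal G,\mathcal D\rangle\ge r^{-1/2}\|\mathcal G\|_{{\rm ten},*}\|\mathcal D\|_{\rm ten}$ for all $\mathcal G$.

The norms $h_\Phi$ also serve as regularizers in tensor completion. They include transformed t-SVD nuclear norms and weighted sums of unfolding nuclear norms.

**Corollary 2 (Tensor Completion).** Fix $d\ge2$. For each $n$, choose any lift of $n\times\cdots\times n$ tensors before seeing the data. Let $\mathcal X$ be the outer product of $d$ independent standard Gaussian vectors, and reveal each entry independently with probability $q$. If $qn^d=o(n^{\lceil d/2\rceil})$, then with probability tending to one, $\mathcal X$ does not minimize $h_\Phi$ among the tensors consistent with the observations.

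The square unfolding of Mu et al. (2014) reaches this order up to logarithms. Both corollaries and Theorem 3 are proved in Appendix D.

## 4 Discussion and Conclusion

Unfolding and t-Muon with a random transform are two tile shapes in one family. Up to logarithmic factors, this family generates every rotation-equivariant linear tensorization of Muon. A geometry that differs from all tile mixtures by a polynomial factor must either use a preferred basis or leave the class of linear lifts. The head-wise identity transform, which performs best in the main experiments of Li et al. (2026), does use a preferred basis. A natural next problem is to classify lifts that are invariant only under signed permutations of the heads.

## Limitations

Theorem 2 requires equivariance in every mode. For other lifts, Theorem 1 describes only the rotation average. We do not know whether the factor $\Lambda$ is necessary. Our proof gives $C_0=6144$, so the comparison is asymptotic and does not rank optimizers at current model sizes. Gradient-dependent lifts are covered only by Corollary 1(b). The analysis assumes exact polar maps and one parameter group, and we report no experiments.

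## Appendix A Auxiliary Lemmas

### A.1 Arrays of Matrices

Let $A=(A_{\mathbf i})$ be an array of equal-sized matrices indexed by $\mathbf i=(i_1,\dots,i_k)$. For $\tau\subseteq[k]$, define its flattening and the associated norm by

$$[A]_\tau=\sum_{\mathbf i}A_{\mathbf i}\otimes e_{\mathbf i_\tau}e_{\mathbf i_{\tau^c}}^\top,\qquad |A|_\tau=\|[A]_\tau\|_{\rm nuc}.$$

In particular, $|A|_\emptyset=\operatorname{tr}(\sum A_{\mathbf i}A_{\mathbf i}^\top)^{1/2}$ and $|A|_{[k]}=\operatorname{tr}(\sum A_{\mathbf i}^\top A_{\mathbf i})^{1/2}$. The row–column norm is

$$|A|_{\rm rc}=\min_{A=A'+A''}\big(|A'|_\emptyset+|A''|_{[k]}\big).$$

Its dual unit ball consists of the arrays $B$ with $\sum B_{\mathbf i}B_{\mathbf i}^\top\preceq I$ and $\sum B_{\mathbf i}^\top B_{\mathbf i}\preceq I$.

We use two elementary facts. First, if $\tau$ and $\tau'$ differ in one index with range $n$, then

$$|A|_\tau\le\sqrt n\,|A|_{\tau'}. \tag{5}$$

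Indeed, the two flattenings stack the same $n$ blocks, one vertically and one horizontally. Their spectral norms differ by a factor at most $\sqrt n$, and (5) follows by duality.

Second, if a random vector $\xi$ satisfies $\mathbb E\xi\xi^\top\preceq I$, then

$$\mathbb E\Big\|\sum\xi_{\mathbf i}A_{\mathbf i}\Big\|_{\rm nuc}\le|A|_{\rm rc}. \tag{6}$$

For $Y=\sum\xi_{\mathbf i}A'_{\mathbf i}$, concavity gives $\mathbb E\operatorname{tr}(YY^\top)^{1/2}\le\operatorname{tr}(\mathbb EYY^\top)^{1/2}\le|A'|_\emptyset$. The part $A''$ is treated by transposition.

### A.2 The Khintchine Inequality

The next lemma is due to Lust-Piquard and Pisier (1991) for $k=1$ and to Haagerup and Pisier (1993) in iterated form. We include a proof by the truncation method of Haagerup and Musat (2007).

**Lemma 1.** Let $\xi_{\mathbf i}=g^{(1)}_{i_1}\cdots g^{(k)}_{i_k}$, where all $g^{(\ell)}_i$ are independent standard Gaussians. For all arrays $A,B$,

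$$\langle A,B\rangle\le4^k\,\mathbb E\Big\|\sum\xi_{\mathbf i}A_{\mathbf i}\Big\|_{\rm nuc}\max_\tau\|[B]_\tau\|_{\rm spec}.$$

Equivalently, there is a decomposition $A=\sum_\tau A^\tau$ with $\sum_\tau|A^\tau|_\tau\le4^k\,\mathbb E\|\sum\xi_{\mathbf i}A_{\mathbf i}\|_{\rm nuc}$.

*Proof.* Suppose all flattenings of $B$ are contractions. It suffices to find a random matrix $Z$ with $\|Z\|_{\rm spec}\le4^k$ and $\mathbb E\xi_{\mathbf i}Z=B_{\mathbf i}$ for all $\mathbf i$. We may assume that each $B_{\mathbf i}$ is symmetric. Symmetric dilation preserves the hypothesis, and we can take a corner of $Z$ afterward.

Put $Y=\sum\xi_{\mathbf i}B_{\mathbf i}$. Call a random vector a $\tau$-chaos if it has the form $v=\sum_{\mathbf i_\tau}v_{\mathbf i_\tau}\prod_{\ell\in\tau}g^{(\ell)}_{i_\ell}$. Then $\mathbb E\|v\|^2=\sum\|v_{\mathbf i_\tau}\|^2$.

Wick's formula expands $\mathbb E\,v^\top Y^4v$ into at most $15^k$ terms, because each Gaussian family occurs at most six times. Read one term from right to left. Each factor $B$ contracts the indices paired to its right and creates those paired to its left. It therefore acts as a flattening of $B$ tensored with an identity, up to a permutation of tensor factors. Each term is thus at most $\mathbb E\|v\|^2$, and

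$$\mathbb E\,v^\top Y^4v\le15^k\,\mathbb E\|v\|^2 .$$

Clip the eigenvalues of $Y$ to $[-\theta,\theta]$, where $\theta=4^k/2$, and call the result $Z_0$. Since $(|y|-\theta)_+\le y^2/(4\theta)$, we have $(Y-Z_0)^2\preceq Y^4/(16\theta^2)$. Hence $\mathbb E\|(Y-Z_0)v\|^2\le\frac14\mathbb E\|v\|^2$.

Set $B'_{\mathbf i}=\mathbb E\xi_{\mathbf i}(Y-Z_0)$. The bilinear form of $[B']_\tau$ is $\mathbb E\,u^\top(Y-Z_0)v$, where $u$ is a $\tau$-chaos and $v$ is a $\tau^c$-chaos. All flattenings of $B'$ therefore have norm at most $1/2$. Since $B_{\mathbf i}=\mathbb E\xi_{\mathbf i}Z_0+B'_{\mathbf i}$, we can repeat the construction on $B'$ and sum a geometric series. This gives $Z$ with norm at most $2\theta$. The second statement follows by duality. ∎

Treating the whole multi-index as one index gives, for independent standard Gaussians $g_{\mathbf i}$,

$$|A|_{\rm rc}\le4\,\mathbb E\Big\|\sum g_{\mathbf i}A_{\mathbf i}\Big\|_{\rm nuc}. \tag{7}$$

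### A.3 Tiles and Gaussian Sketches

**Lemma 2.** Fix a tensor $\mathcal X$, a mode $\ell$ of length $n$, a set $\tau$, and $p\le n$. For $S\in\mathbb R^{p\times n}$, put $\psi(S)=\|(\mathcal X\times_\ell S)_{(\tau)}\|_{\rm nuc}$. Let $S$ be standard Gaussian, and let $O$ consist of $p$ rows of a Haar orthogonal matrix. Then

$$\tfrac12\sqrt n\,\mathbb E\psi(O)\le\mathbb E\psi(S)\le2\sqrt n\,\mathbb E\psi(O). \tag{8}$$

If $O_1,\dots,O_q$ are disjoint blocks of $p$ rows of any fixed orthogonal matrix, with $q=\lfloor n/p\rfloor$, then

$$\frac1q\sum_{j=1}^q\psi(O_j)\le12\,\mathbb E\psi(O). \tag{9}$$

*Proof.* The function $\psi$ is a seminorm with $\psi(QS)\le\|Q\|_{\rm spec}\psi(S)$. Write $S=QO$, where $Q=(SS^\top)^{1/2}$ is independent of $O$. The standard bound $\mathbb E\|S\|_{\rm spec}\le\sqrt p+\sqrt n$ gives the upper bound in (8).

By symmetry, $\mathbb EQ=\theta I$ for a scalar $\theta$. We have $\mathbb E\operatorname{tr}Q^2=pn$ and $\mathbb E\operatorname{tr}Q^4=pn(p+n+1)$. Hölder's inequality then gives $\theta\ge n/\sqrt{p+n+1}\ge\sqrt n/2$. Jensen's inequality in $Q$ proves the lower bound.

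For (9), let $S'=\sqrt{pq}\,PO_j$, where $P$ is Haar distributed on $O(p)$ and $j$ is independent and uniform. The second-moment matrix of the entries of $S'$ is $I_p\otimes\sum_jO_j^\top O_j\preceq I$. Since $\psi$ is the nuclear norm of a linear function, (6), (7) and (8) give

$$\sqrt{pq}\cdot\frac1q\sum_j\psi(O_j)=\mathbb E\psi(S')\le4\,\mathbb E\psi(S)\le8\sqrt n\,\mathbb E\psi(O).$$

Finally, $pq\ge n/2$ and $8\sqrt2<12$. ∎

## Appendix B Proof of the Classification

### B.1 Opposite Flattenings

For arrays with two indices, write $|\cdot|_1$ and $|\cdot|_2$ for $|\cdot|_{\{1\}}$ and $|\cdot|_{\{2\}}$. The next lemma is the central estimate. Its proof builds an inner product in which an array that is small in $|\cdot|_1$ has small correlation with an array that is small in $|\cdot|_2$.

**Lemma 3.** Let $U,V,X$ be two-index arrays with $U=V+X$. For every $t>0$,

$$|U|_{\rm rc}\le2\big(|X|_{\rm rc}+2t|U|_1+2t^{-1}|V|_2\big).$$

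*Proof.* Balanced SVD factorizations of the two block matrices give

$$tU_{ij}=P_iQ_j^\top,\qquad t^{-1}V_{ij}=R_jS_i^\top,$$

where

$$\sum_i\|P_i\|_{\rm F}^2=\sum_j\|Q_j\|_{\rm F}^2=t|U|_1,\qquad\sum_j\|R_j\|_{\rm F}^2=\sum_i\|S_i\|_{\rm F}^2=t^{-1}|V|_2 .$$

Take a decomposition $X=X'+X''$ attaining $|X|_{\rm rc}$. Put $F'=(\sum X'_{ij}X_{ij}'^{\top})^{1/2}$ and $F''=(\sum X_{ij}''^{\top}X''_{ij})^{1/2}$. For $\delta>0$, define

$$H=\delta I+F'+\sum_iP_iP_i^\top+\sum_jR_jR_j^\top,\qquad \widetilde H=\delta I+F''+\sum_jQ_jQ_j^\top+\sum_iS_iS_i^\top .$$

Let $\Theta=\operatorname{tr}H+\operatorname{tr}\widetilde H$. As $\delta\to0$, $\Theta$ tends to the expression in parentheses in the lemma. It suffices to show that $|U|_{\rm rc}\le2\Theta$.

The map $\mathsf L(Y)=HY+Y\widetilde H$ is positive definite. Define an inner product on arrays by

$$(Y,Z)=\sum_{i,j}\langle Y_{ij},\mathsf L^{-1}Z_{ij}\rangle=\sum_{i,j}\int_0^\infty\operatorname{tr}\big(Y_{ij}^\top e^{-xH}Z_{ij}e^{-x\widetilde H}\big)\,dx .$$

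We make three estimates.

*The inner product controls the row–column norm.* If $B$ is in the dual unit ball of $|\cdot|_{\rm rc}$, then $\sum\langle B_{ij},\mathsf LB_{ij}\rangle\le\Theta$. Cauchy–Schwarz gives

$$|U|_{\rm rc}^2\le\Theta\,(U,U). \tag{10}$$

*The array $X$ is short.* As an operator, $\mathsf L$ dominates left multiplication by $H$. Since also $F'\preceq H$,

$$(X',X')\le\operatorname{tr}(F'H^{-1}F')\le\operatorname{tr}F'.$$

Likewise $(X'',X'')\le\operatorname{tr}F''$. Hence $(X,X)\le2\Theta$.

*The arrays $U$ and $V$ have small correlation.* By cyclicity of the trace,

$$(U,V)=\sum_{i,j}\int_0^\infty\operatorname{tr}\Big[\big(P_i^\top e^{-xH}R_j\big)\big(S_i^\top e^{-x\widetilde H}Q_j\big)\Big]dx .$$

For the first factor,

$$\sum_{i,j}\|P_i^\top e^{-xH}R_j\|_{\rm F}^2=\operatorname{tr}\Big[\Big(\sum_iP_iP_i^\top\Big)e^{-xH}\Big(\sum_jR_jR_j^\top\Big)e^{-xH}\Big]\le\operatorname{tr}\big(H^2e^{-2xH}\big).$$

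The integral of the right side is $\frac12\operatorname{tr}H$. The second factor similarly contributes at most $\frac12\operatorname{tr}\widetilde H$. Cauchy–Schwarz over $(i,j,x)$ yields

$$|(U,V)|\le\tfrac12\sqrt{\operatorname{tr}H\,\operatorname{tr}\widetilde H}\le\Theta/4 .$$

Since $X=U-V$, we have $(U,U)\le(X,X)+2(U,V)\le\frac52\Theta$. Substituting this into (10) proves the lemma. ∎

### B.2 Proof of Proposition 1

*Lower bound.* Let $Y=\sum A_{ij}\otimes\Xi^s_{ij}$. Independence gives

$$\mathbb EYY^\top=\sum A_{ij}A_{ij}^\top\otimes pI_p,\qquad\mathbb EY^\top Y=\sum A_{ij}^\top A_{ij}\otimes pI_p .$$

The argument for (6) therefore shows that $\kappa_s\le|A|_{\rm rc}$.

We compare Gaussian and Haar matrices as in Marcus and Pisier (1981). Let $G$ be an $n\times n$ standard Gaussian matrix independent of $M$. Then $MG$ has the law of $G$, and $G/\|G\|_{\rm spec}$ is a convex combination of orthogonal matrices. Conditioning on $G$ and using $\mathbb E\|G\|_{\rm spec}\le2\sqrt n$, we obtain

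$$\mathbb E\Big\|\sum G_{ij}A_{ij}\Big\|_{\rm nuc}\le2\sqrt n\,\mathbb E\Big\|\sum M_{ij}A_{ij}\Big\|_{\rm nuc}.$$

Together with (7), this proves the lower bound.

*Upper bound.* The entries of $\sqrt nM$ have identity second-moment matrix. By (6), it suffices to prove that $|A|_{\rm rc}\le192\sum_s\kappa_s$.

Fix $s\ge0$ and an array $B$. Apply Lemma 1 with the two indices $(i,a)$ and $(j,b)$, where $a,b\in[p]$, to

$$\widetilde A=(A_{ij}\otimes e_be_a^\top),\qquad\widetilde B=(B_{ij}\otimes e_be_a^\top).$$

The expected nuclear norm in that lemma is $p^{3/2}\kappa_s$, and $\langle\widetilde A,\widetilde B\rangle=p^2\langle A,B\rangle$.

Each flattening of $\widetilde B$ is a Kronecker product of the corresponding flattening of $B$ with one factor for $a$ and one for $b$. The factor for $a$ is an identity when the first index goes to the rows, and a vector of length $\sqrt p$ when it goes to the columns. For $b$ the roles are reversed. Thus, for $\tau=\emptyset,\{1,2\},\{1\},\{2\}$, the spectral norms are multiplied by $\sqrt p,\sqrt p,1,p$ respectively. It follows that

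$$\langle A,B\rangle\le16\kappa_s\max\Big\{\|[B]_\emptyset\|,\ \|[B]_{\{1,2\}}\|,\ 2^{-s/2}\|[B]_{\{1\}}\|,\ 2^{s/2}\|[B]_{\{2\}}\|\Big\},$$

where all norms on the right are spectral. For $s<0$ we use $e_ae_b^\top$. This exchanges the multipliers $1$ and $p$ and gives the same formula.

By duality, for every $|s|\le L$ there is a decomposition

$$A=X_s+U_s+V_s,\qquad|X_s|_{\rm rc}+2^{s/2}|U_s|_1+2^{-s/2}|V_s|_2\le\varepsilon_s:=16\kappa_s . \tag{11}$$

Reciprocal weights of this kind also occur in the operator-space Grothendieck inequality (Pisier and Shlyakhtenko, 2002). We now telescope over scales, as in the fundamental lemma of real interpolation (Bergh and Löfström, 1976):

$$A=(X_{-L}+V_{-L})+U_L+\sum_{s=-L}^{L-1}(U_s-U_{s+1}).$$

Since $2^L\ge n/2$, (5) and (11) give

$$|X_{-L}+V_{-L}|_{\rm rc}\le\sqrt2\,\varepsilon_{-L},\qquad|U_L|_{\rm rc}\le\sqrt2\,\varepsilon_L .$$

Each remaining term satisfies

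$$U_s-U_{s+1}=(V_{s+1}-V_s)+(X_{s+1}-X_s).$$

Lemma 3 with $t=2^{s/2}$, together with (11), gives $|U_s-U_{s+1}|_{\rm rc}\le6(\varepsilon_s+\varepsilon_{s+1})$. Summing, we obtain $|A|_{\rm rc}\le12\sum_s\varepsilon_s=192\sum_s\kappa_s$. ∎

### B.3 Proof of Theorem 1

It suffices to treat deterministic $\Phi$. For a random lift, apply the result to each realization and average the weights constructed below.

Write $\Phi\mathcal X=\sum_{\mathbf i}\mathcal X_{\mathbf i}A_{\mathbf i}$. Then

$$\Phi(\mathbf M\cdot\mathcal G)=\sum_{\mathbf i,\mathbf j}\mathcal G_{\mathbf j}A_{\mathbf i}\prod_{\ell=1}^d(M_\ell)_{i_\ell j_\ell}.$$

Apply Proposition 1 to $M_1$, conditionally on the other rotations. Each resulting matrix is still linear in $M_2$, so we can apply the proposition again, and continue through all modes. We obtain

$$8^{-d}\max_{s\in\mathcal S}c_s\,\mathbb E\|F_s\|_{\rm nuc}\le\bar h_\Phi(\mathcal G)\le192^d\sum_{s\in\mathcal S}c_s\,\mathbb E\|F_s\|_{\rm nuc}. \tag{12}$$

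Here $c_s=N^{-1/2}\prod_\ell p_\ell^{-3/2}$ and

$$F_s=\sum_{\mathbf i,\mathbf j}\mathcal G_{\mathbf j}\,A_{\mathbf i}\otimes\Xi^{s_1}_{i_1j_1}\otimes\cdots\otimes\Xi^{s_d}_{i_dj_d},$$

with independent Gaussian vectors in different modes.

In mode $\ell$, write $\Xi^{s_\ell}_{ij}=\hat a^\ell_i\otimes\hat b^\ell_j$. The pair $(\hat a^\ell_i,\hat b^\ell_j)$ is $(a_i^\top,b_j)$ if $s_\ell\ge0$, and $(a_i,b_j^\top)$ otherwise. Up to permutations of rows and columns,

$$F_s=\Big(\sum_{\mathbf i}A_{\mathbf i}\otimes\hat a^1_{i_1}\otimes\cdots\otimes\hat a^d_{i_d}\Big)\otimes\Big(\sum_{\mathbf j}\mathcal G_{\mathbf j}\,\hat b^1_{j_1}\otimes\cdots\otimes\hat b^d_{j_d}\Big).$$

The two factors are independent, and the nuclear norm is multiplicative under Kronecker products. Let $\gamma_s$ be the expected nuclear norm of the first factor. It does not depend on $\mathcal G$. The second factor is the $\tau$-unfolding of $\mathcal G\times_1S_1\cdots\times_dS_d$, where the $S_\ell\in\mathbb R^{p_\ell\times n_\ell}$ are standard Gaussian. Applying (8) in each mode gives

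$$2^{-d}\sqrt N\,\gamma_sT_s(\mathcal G)\le\mathbb E\|F_s\|_{\rm nuc}\le2^d\sqrt N\,\gamma_sT_s(\mathcal G).$$

With $\alpha_s=16^{-d}\sqrt N\,c_s\gamma_s$, inequality (12) yields (3) for $C_0=192\cdot2\cdot16$.

For the converse, take the random lift that maps $\mathcal G$ to the direct sum of the matrices $\alpha_\pi(\operatorname{crop}_p(\mathbf M\cdot\mathcal G))_{(\tau)}$. Its value is $\sum_\pi\alpha_\pi T_\pi$, which is rotation invariant. ∎

## Appendix C Proof of the Convergence Guarantee

*Proof of Proposition 2.* Fix $s$, $\mathbf M$ and a tensor $\mathcal X$. The inner product $\langle\mathcal X,\mathcal D_{s,\mathbf M}(\mathcal G)\rangle$ is at most the average nuclear norm of the unfolded tiles of $\mathbf M\cdot\mathcal X$. Applying (9) one mode at a time bounds this average by $12^dT_s(\mathcal X)$. Therefore

$$\langle\mathcal X,\mathcal D\rangle\le\alpha_sT_s(\mathcal X)\le h_\Phi(\mathcal X),$$

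so $\|\mathcal D\|_\Phi\le1$. By (2) and (3),

$$\mathbb E\langle\mathcal G,\mathcal D\rangle=\frac1{12^d\Lambda}\sum_s\alpha_sT_s(\mathcal G)\ge\frac{h_\Phi(\mathcal G)}\Gamma .\qquad∎$$

*Proof of Theorem 2.* Write $h=h_\Phi$, and let $\mathcal D_t$ be the weighted tiled update at step $t$.

For (a), put $\mathcal E_t=\nabla f(\mathcal W_t)-(1-\mu)\mathcal Y_t$. Lemma 3 of Li et al. (2026) gives

$$\mathbb E\,h(\mathcal E_t)\le\mu^{t+2}\sqrt{2\beta\Delta_0}+\frac{\beta\eta\mu^2}{1-\mu}+\rho\sigma\chi_\mu . \tag{13}$$

Its proof uses the update rule only through $\|\mathcal W_{t+1}-\mathcal W_t\|_\Phi\le\eta$, which holds here by Proposition 2. Averaging over the fresh pattern and rotation,

$$\mathbb E_{s,\mathbf M}\langle\nabla f(\mathcal W_t),\mathcal D_t\rangle\ge\frac{h((1-\mu)\mathcal Y_t)}\Gamma-h(\mathcal E_t)\ge\frac{h(\nabla f(\mathcal W_t))}\Gamma-2h(\mathcal E_t).$$

Smoothness then gives

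$$\frac\eta\Gamma\,\mathbb E\,h(\nabla f(\mathcal W_t))\le\mathbb E\big[f(\mathcal W_t)-f(\mathcal W_{t+1})\big]+2\eta\,\mathbb E\,h(\mathcal E_t)+\frac{\beta\eta^2}2 .$$

Insert (13), sum over $t<T$, and bound the minimum by the average.

For (b), fix $\Phi$ and condition on $\mathcal W_t$. Put $g_t=h(\nabla f(\mathcal W_t))$. The line search does at least as well as the random update of Proposition 2 with step size $g_t/(\Gamma\beta_\Phi)$. Its expected decrease is therefore at least $g_t^2/(2\Gamma^2\beta_\Phi)$. Telescoping gives $\sum_{t<T}\mathbb Eg_t^2\le2\Gamma^2\beta_\Phi\Delta_0$, and the claim follows by Jensen's inequality. ∎

## Appendix D Proofs for Arbitrary Lifts

### D.1 Proof of Theorem 3

We may again take $\Phi\mathcal X=\sum\mathcal X_{\mathbf i}A_{\mathbf i}$ deterministic. Lemma 1 gives $A=\sum_\tau A^\tau$ with

$$\sum_\tau|A^\tau|_\tau\le4^d\,\mathbb E\,h_\Phi\big(g^{(1)}\otimes\cdots\otimes g^{(d)}\big)\le4^d\sqrt N\,\bar h_\Phi(\mathcal R). \tag{14}$$

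Let $\Phi^\tau$ be the lift with coefficients $A^\tau$. It remains to show that

$$\mathbb E\|\Phi^\tau(\mathbf M\cdot\mathcal G)\|_{\rm nuc}\le N^{-1/2}|A^\tau|_\tau\,\|\mathcal G_{(\tau)}\|_{\rm nuc}. \tag{15}$$

By the SVD and the triangle inequality, we may assume that $[A^\tau]_\tau$ and $\mathcal G_{(\tau)}$ both have rank one and unit norm. Then $\Phi^\tau\mathcal X=P\mathcal X_{(\tau)}Q^\top$ with $\|P\|_{\rm F}=\|Q\|_{\rm F}=1$, and $\mathcal G_{(\tau)}=xy^\top$ for unit vectors $x,y$.

With $M_\tau=\bigotimes_{\ell\in\tau}M_\ell$, the nuclear norm in (15) equals $\|PM_\tau x\|\,\|QM_{\tau^c}y\|$. Averaging one mode at a time gives $\mathbb E\,M_\tau xx^\top M_\tau^\top=I/\prod_{\ell\in\tau}n_\ell$, and likewise for $\tau^c$. Cauchy–Schwarz proves (15). ∎

### D.2 Proof of Corollary 1

Let $k=\lceil r/2\rceil$. A standard Gaussian $r\times r\times k$ tensor has spectral norm $O(\sqrt r)$ with probability at least $0.9$ (Tomioka and Suzuki, 2014), and its Frobenius norm is of order $r^{3/2}$ with the same probability. Normalizing and padding with zeros gives a tensor $\mathcal Z$ with

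$$\|\mathcal Z\|_{\rm F}=1,\qquad\|\mathcal Z\|_{\rm ten}\le C/r,\qquad\|\mathcal Z\|_{{\rm ten},*}\ge r/C,\qquad\max_\tau\|\mathcal Z_{(\tau)}\|_{\rm nuc}\le\sqrt r .$$

Suppose that a tensor $\mathcal P$ satisfies

$$h_\Phi(\mathcal P)\ge3h_\Phi(\mathcal Z),\qquad\|\mathcal P\|_{{\rm ten},*}\le C'\sqrt r \tag{16}$$

for an absolute constant $C'$. By convexity, we can choose the sign in $\mathcal G=\mathcal P\pm\mathcal Z$ so that $\|\mathcal G\|_{{\rm ten},*}\ge\|\mathcal Z\|_{{\rm ten},*}$. This choice does not involve $\Phi$.

We have $h_\Phi(\mathcal G)\ge2h_\Phi(\mathcal Z)$. By (1), the update $\mathcal D$ therefore satisfies $|\langle\mathcal Z,\mathcal D\rangle|\le\frac12\langle\mathcal G,\mathcal D\rangle$. Hence

$$\langle\mathcal G,\mathcal D\rangle\le2\langle\mathcal P,\mathcal D\rangle\le2C'\sqrt r\,\|\mathcal D\|_{\rm ten},$$

which implies (4). For (a) and (b), it remains to arrange (16).

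(a) Let $\mathcal R$ maximize $h_\Phi$ among unit rank-one tensors. By Theorem 3, we may replace $\mathcal Z$ by a rotated copy with $h_\Phi(\mathcal Z)\le64\sqrt r\,h_\Phi(\mathcal R)$. Take $\mathcal P=192\sqrt r\,\mathcal R$.

(b) By Kashin (1977), there is $E\in\mathbb R^{r\times k}$ with orthonormal columns such that $\|Eu\|_1\ge c\sqrt r\|u\|_2$ for all $u\in\mathbb R^k$. Let $w_j$ be its rows, padded with zeros, and take

$$\mathcal P=\lambda r^{-1/2}\sum_{j=1}^re_j\otimes e_j\otimes w_j .$$

Then $\|\mathcal P\|_{{\rm ten},*}\le\lambda\sqrt r$. For $u\in\mathbb C^K$, let $u'$ consist of its first $k$ coordinates. Treating real and imaginary parts separately gives

$$\|\mathcal P\times_3u^\top\|_{\rm nuc}\ge\lambda c\|u'\|_2/\sqrt2,\qquad\|\mathcal Z\times_3u^\top\|_{\rm nuc}\le\sqrt2\,C\|u'\|_2 .$$

With $\lambda=6C/c$, the first inequality in (16) holds slice by slice, for every transform.

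(c) For an orthogonal transform, let $\nu$ be the sum of the nuclear norms of the transformed slices. The SVDs of these slices decompose $\mathcal G$ into rank-one tensors, so $\nu\ge\|\mathcal G\|_{{\rm ten},*}$. The t-Muon update has $\langle\mathcal G,\mathcal D\rangle=\nu$ and $\|\mathcal D\|_{\rm ten}\le\|\mathcal D_{(\{1\})}\|_{\rm spec}\le\sqrt K$, which proves its bound.

The same inequalities give $\|\mathcal G_{(\{1\})}\|_{\rm nuc}\ge\nu/\sqrt K$. The unfolding update has inner product $\|\mathcal G_{(\{1\})}\|_{\rm nuc}$ with $\mathcal G$ and tensor spectral norm at most one, which proves its bound as well. ∎

### D.3 Proof of Corollary 2

Following the approach of Oymak et al. (2015), we compare $\mathcal X$ with the feasible tensor of least Frobenius norm. This is the zero-filled tensor $\mathcal X_0$. Its entries have second-moment matrix $qI$.

Every $\tau$ can be changed to $\emptyset$ or $[d]$ by moving at most $\lfloor d/2\rfloor$ indices. Thus (6), (5) and the first inequality of (14), applied to each realization of $\Phi$, give

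$$\mathbb E\,h_\Phi(\mathcal X_0)\le\varepsilon\,\mathbb E\,h_\Phi(\mathcal X),\qquad\varepsilon=4^d\sqrt{q\,n^{\lfloor d/2\rfloor}}=o(1).$$

The inequality of Carbery and Wright (2001) states that a nonzero polynomial $P$ of degree at most $d$ in Gaussian variables, with values in any normed space, satisfies

$$\Pr\big(\|P\|\le\delta\,\mathbb E\|P\|\big)\le Cd\,\delta^{1/d}.$$

Apply it to $\mathcal X$ with the norm $h_\Phi$ and $\delta=\sqrt\varepsilon$, and apply Markov's inequality to $h_\Phi(\mathcal X_0)$. We find that $h_\Phi(\mathcal X_0)<h_\Phi(\mathcal X)$ with probability at least $1-\sqrt\varepsilon-Cd\,\varepsilon^{1/(2d)}$, which tends to one. ∎
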